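# A Squared-Logarithmic Iteration Bound for Cutting Planes on Convex Certainty Equivalent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the tangent cutting plane procedure on the tower-of-variables reformulation of a convex certainty equivalent constraint. The pieces of this reformulation are three-dimensional and in general nonconic, and the published estimates of the number of rounds are powers of $1/\varepsilon$. For a bounded problem with $n_1$ integer variables, outcomes in $[0,R]$, and a balanced tower over $m$ equiprobable scenarios, we prove that $O(2^{n_1}m\log^2(mR/\varepsilon))$ rounds raise the master bound to the optimal value of the $\varepsilon$-relaxed problem. The constant does not depend on the deutility function. For continuous problems and small $\varepsilon$, this order is attained under a worst-case choice among optimal master solutions. We also treat unequal probabilities, bound the number of rounds needed to find an $\varepsilon$-feasible solution when the constraint is binding, and show that one logarithm suffices for constraints drawn from a fixed finite list of real analytic convex functions.

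**Keywords:** Mixed-integer nonlinear programming; cutting plane method; iteration complexity; quasi-arithmetic mean; measures of risk

## 1 Introduction: Problem Formulation and Main Results

We study how many rounds of cuts are needed to solve

$$\min\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad w_0\ge F(w):=v^{-1}\Big(\sum_{j=1}^m p_jv(w_j)\Big),\qquad \mathbf x\in\mathcal X:=P\cap(\mathbb Z^{n_1}\times\mathbb R^{n_2}).\tag{1}$$

Here $P$ is a polytope, $m\ge2$, and $w_0,\dots,w_m$ are affine functions of $\mathbf x$ with values in $[0,R]$ on $P$. The probabilities $p_j$ are positive and sum to one. The function $v$ on $[0,\infty)$ satisfies

(i) $v(0)=0$;

(ii) $v$ is continuous, strictly increasing and convex;

(iii) $F$ is convex on $\mathbb R^m_+$.

This class was studied by Vinel and Krokhmal (2017b). It contains second-order, $p$-order and log-exponential constraints. We write $\operatorname{val}(\varepsilon)$ for the optimal value when the constraint is relaxed to $w_0\ge F(w)-\varepsilon$. Infeasible problems have value $+\infty$.

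Their method uses the *tower of variables* of Ben-Tal and Nemirovski (2001). Take a binary tree with leaves $w_1,\dots,w_m$. Put $w_0$ at the root and a new variable with range $[0,R]$ at every other internal node. A node with variable $y$ and children $u=(u_1,u_2)$ imposes the *block*

$$y\ge f(u):=v^{-1}\big(\beta_1v(u_1)+\beta_2v(u_2)\big),\tag{2}$$

where $\beta_1+\beta_2=1$ and $\beta_i$ is proportional to the probability below child $i$. These $m-1$ blocks are together equivalent to the constraint in (1). Let $\beta$ be the smallest weight in the tower and let $p=\min_jp_j$. Then $\beta\ge p$, and $\beta\ge1/3$ for a balanced tree with equal probabilities.

A *round* of the cutting plane procedure solves the master problem, in which the blocks are replaced by the cuts found so far. For every block violated by more than a tolerance $\tau\ge0$, it then adds the tangent cut at the current value of $u$. The procedure stops if there is no such block or if the master is infeasible. Any optimal master solution may be used, and other valid cuts may be added. Cuts are never removed.

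**Theorem 1.1.** *There is an absolute constant $K$ such that the following holds for every $v$ satisfying (i)–(iii) and every $0<\varepsilon\le R$.*

*(a) If $\tau\le\varepsilon/m$, then the master value lies in $[\operatorname{val}(\varepsilon),\operatorname{val}(0)]$ after at most*

$$K\,2^{n_1}m\,\ln^2(1/\beta)\,\ln^2(mR/\varepsilon)$$

*rounds.*

*(b) Suppose that $w_0=F(w)$ at every optimal solution of (1), and that $\tau$ is at most the number $\delta$ in (15), for example $\tau=0$. Put $q=Rv''(R)/v'(R)$. Within*

$$K\,2^{n_1}m\,(1+q)^2\ln^2(1/\beta)\,\ln^2\big(R/(p\varepsilon)\big)$$

*rounds, the master either is infeasible or returns $\mathbf x\in\mathcal X$ with $\mathbf c^\top\mathbf x\le\operatorname{val}(0)$ and $F(w)\le w_0+\varepsilon$.*

**Theorem 1.2.** *There are absolute constants $K',\varepsilon_0>0$ with the following property. Let $v(t)=t+t^{3/2}$, let $m\ge 2$ be a power of two, and let $0<\varepsilon\le\varepsilon_0/m$ and $\tau\le\varepsilon/m$. There is an instance with $R=1$, $n_1=0$, equal probabilities and $\beta=1/2$ on which, for a suitable choice of optimal master solutions, neither conclusion of Theorem 1.1 holds during the first $K'm\ln^2(1/(m\varepsilon))$ rounds.*

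For continuous problems with $R=1$, $\beta\ge1/3$ and $\varepsilon\le\varepsilon_0/m^2$, the worst case in part (a) is therefore of order $m\log^2(1/\varepsilon)$.

Section 2 derives the structure that convexity forces on a certainty equivalent. Section 3 reviews earlier bounds and reduces the count of rounds to a partition problem for one block. Section 4 solves that problem for the blocks (2) and for analytic blocks of any dimension. Section 5 proves Theorem 1.2.

The main contribution is the partition bound, Theorem 4.1, which is uniform in $v$. No such bound holds for general convex functions of two variables. Our results count master problems, not the work of solving them. They use absolute errors, whereas Vinel and Krokhmal (2017b) stop on a relative test applied to each block. We do not bound the time needed to pass that test.

## 2 Risk-Averse Motivation and the Structure of Certainty Equivalents

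The certainty equivalent measure of risk of a loss $Y$ is

$$\min_\eta\ \eta+(1-\alpha)^{-1}v^{-1}\mathbb E\,v([Y-\eta]_+),$$

where $v$ is a deutility function (Vinel and Krokhmal, 2017a). Minimizing it in a bounded scenario model with linear losses gives an instance of (1) in which $w_0$ has positive cost. The constraint is then binding at every optimum, so Theorem 1.1(b) applies.

Condition (iii) depends on neither $m$ nor the probabilities (see also Chudziak et al., 2019). Indeed, midpoint convexity of $F$ is Jensen's inequality with weights $p_j$ for the continuous function $(a,b)\mapsto v\big((v^{-1}(a)+v^{-1}(b))/2\big)$. This is equivalent to concavity of that function.

We may therefore apply Theorem 3.1 of Páles and Pasteczka (2020). It says that the means generated by $v$ are convex exactly when $v$ is $C^2$ on $(0,\infty)$ with nonvanishing derivative, and either $v''\equiv0$ or

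$$h:=v'/v''\quad\text{is finite, positive and concave.}$$

If $v$ is linear, one cut describes each block, so we assume the second alternative.

Put $\theta=\ln v'$, so that $\theta'=1/h$. Since $h$ grows at most linearly, $\theta(t)\to\infty$ as $t\to\infty$. Let $W$ be the inverse of $\theta$, and let $H=W'=h\circ W$. If $\theta(0+)$ is finite, extend both by zero to its left.

**Lemma 2.1.**

*(a) The function $h$ is nondecreasing, $h(t)/t$ is nonincreasing, and $h$ has Lipschitz constant at most $h(t)/t$ on $[t,\infty)$.*

*(b) The functions $W$ and $H$ are nondecreasing and log-concave.*

*(c) If $x>0$ and $0\le r\le x/(2h(x))$, then*

$$|W(\theta(x)\pm r)-x|\le2rh(x),\qquad W(\theta(x)-r)\ge x/2,\qquad H(\theta(x)-r)\ge h(x)/2.$$

*Proof.* Part (a) holds for every positive concave function on $(0,\infty)$. For (b), the derivatives $(\ln W)'=h(W)/W$ and $(\ln H)'=h'(W)$ are nonnegative and nonincreasing. For (c), use $W'\le h(x)$ to the left of $\theta(x)$, use $(\ln W)'\le h(x)/x$ to its right, and apply (a). ∎

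For a block (2) and $u\ne0$, we have $\partial_if(u)=\beta_iv'(u_i)/v'(f(u))$, where $v'(0)$ is the right derivative. At the origin we use the subgradient $(\beta_1,\beta_2)$. Jensen's inequality and convexity give

$$\beta_1u_1+\beta_2u_2\le f(u)\le\max\{u_1,u_2\},\qquad 0\le\partial_if\le1.\tag{3}$$

The partial derivatives of $F$ also lie in $[0,1]$. The error at $u$ of the tangent taken at $u'$ is

$$D_f(u,u'):=f(u)-f(u')-\nabla f(u')^\top(u-u').$$

We decompose this error using the following functions, defined for $x\ge0$ and $s,t>0$:

$$G(x,t)=\frac{v(x)-v(t)}{v'(t)},\qquad \Phi(s,t)=\max_{x\ge0}\{sx-G(x,t)\},$$

$$X(s,t)=W(\theta(t)+\ln s),\qquad \rho(s,t)=\frac{H(\theta(t)+\ln s)}{h(t)}.$$

The function $G$ and its convexity appear in Páles and Pasteczka (2020).

**Lemma 2.2.**

*(a) We have $\Phi_s=X$ and $\Phi_t(s,t)=1+\int_1^s\rho(r,t)\,dr$. The function $\rho$ is nondecreasing in $s$, with $\rho(1,t)=1$. It is nonincreasing in $t$ when $s\ge1$ and nondecreasing in $t$ when $s\le1$. Hence $\Phi(s,\cdot)$ is concave.*

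*(b) Let $x,x'>0$, $s=v'(x)/v'(t)$ and $s'=v'(x')/v'(t')$. Then $\nabla G(x,t)=(s,-\Phi_t(s,t))$, and*

$$D_G\big((x,t),(x',t')\big)=\int_s^{s'}(X(r,t)-x)\,dr+\big[\Phi(s',t')+\Phi_t(s',t')(t-t')-\Phi(s',t)\big].\tag{4}$$

*Both terms are nonnegative.*

*(c) If $u$ and $u'$ have positive coordinates, then*

$$D_f(u,u')=\sum_i\beta_iD_G\big((u_i,f(u)),(u_i',f(u'))\big).$$

*Proof.* The unique maximizer defining $\Phi$ is $X(s,t)$. Hence $\Phi_s=X$ and $\Phi_t=-G_t(X,t)=1+G(X,t)/h(t)$. For fixed $t$,

$$G(X(s,t),t)=\int_1^s r\,X_s(r,t)\,dr=\int_1^sH(\theta(t)+\ln r)\,dr.$$

The monotonicity statements follow from Lemma 2.1(b). This proves (a).

For (b), note that $x=X(s,t)$ and $G(x,t)=sx-\Phi(s,t)$, and likewise at $(x',t')$. Substitution gives (4).

For (c), use $\sum_i\beta_iG(u_i,f(u))=0$. This identity also gives $\sum_i\beta_iG_t(u_i',f(u'))=-1$, while $\beta_iG_x(u_i',f(u'))=\partial_if(u')$. ∎

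The two forms of the integrand in this proof also show that, when $X(s,t)>0$,

$$\int_0^sH(\theta(t)+\ln r)\,dr\le s\min\{X(s,t),\,h(X(s,t))\}.\tag{5}$$

## 3 Iteration Bounds for Outer Polyhedral Approximations

### 3.1 Existing Methods and Bounds

The procedure is that of Cheney and Goldstein (1959) and Kelley (1960), applied in a lifted space. With integer variables it is the extended cutting plane method of Westerlund and Pettersson (1995). Geometric rates under curvature assumptions go back to Wolfe (1970). The benefit of splitting a constraint into small pieces is documented by Tawarmalani and Sahinidis (2005), Hijazi et al. (2014) and Lubin et al. (2018).

For towers of variables, Vinel and Krokhmal (2014) obtained $O(\varepsilon^{-1/2})$ iterations for second-order cones and $O(\varepsilon^{-1})$ for $p$-order cones. For certainty equivalents with power-law behavior at zero, Vinel and Krokhmal (2017b) proved finite termination using auxiliary cuts. They noted that their argument gives nothing better than $O(\varepsilon^{-3/2})$, although their experiments needed few cuts. Ye and Xie (2021) showed that order $\varepsilon^{-1/2}$ gradient inequalities are needed to approximate the exponential cone uniformly. Recent packing estimates for cutting plane models are also powers of $1/\varepsilon$ (Pirani, 2026).

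Low dimension alone does not improve such bounds. Consider the block $y\ge\max\{0,\|u\|_2-1\}$ on $[-2,2]^2$, with the linear constraint $y=-2\delta$. Points spaced $4\sqrt\delta$ apart on the circle of radius $1+\delta$ satisfy one another's cuts. The master can therefore stay feasible for order $\delta^{-1/2}$ rounds. This is a version of Nemirovski's example (Hiriart-Urruty and Lemaréchal, 1993, Chapter XV).

Our treatment of integer variables follows the use of Doignon's theorem for optimality certificates by Baes et al. (2016). A factor $2^{n_1}$ is known to be necessary in the general oracle model (Basu et al., 2023).

### 3.2 Counting Rounds by Partitions

Consider the more general problem

$$\min\{\mathbf c^\top\mathbf x\mid \mathbf x\in\mathcal X,\ y_j\ge f_j(u_j),\ j=1,\dots,M\}.\tag{6}$$

Here $u_j$ and $y_j$ are affine in $\mathbf x$. Each $f_j$ is a continuous convex function, with a chosen subgradient at every point, on a compact convex set $U_j\supseteq u_j(P)$. A *valid cut* for block $j$ is an affine function $\ell$ with $\ell\le f_j$ on $U_j$.

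For such a function $f$ on $U$, let $\kappa_f(\delta)$ be the least number with the following property. For every valid cut $\ell$, the set $U$ can be partitioned into at most $\kappa_f(\delta)$ *cells* so that

$$D_f(u,u')\le\tfrac12\big(f(u)-\ell(u)\big)+\delta\quad\text{whenever $u,u'$ lie in one cell.}\tag{7}$$

Thus high accuracy is required only where $\ell$ is nearly tight. The partition is used only in the analysis. Put $\kappa=\max_j\kappa_{f_j}(\delta)$, and assume $\tau\le\delta$.

**Lemma 3.1.** *Fix $N$ pairs $(j,\ell)$, each consisting of a block and a valid cut for it. In all but at most $N\kappa$ rounds, the master solution satisfies*

$$y_j\ge\tfrac12\big(f_j(u_j)+\ell(u_j)\big)-\delta\quad\text{for all $N$ pairs.}\tag{8}$$

*Proof.* Suppose (8) fails for $(j,\ell)$. Block $j$ is then violated by more than $\delta$, so a cut is added at $u_j$. By (7), this cut enforces the inequality for $(j,\ell)$ on the whole cell containing $u_j$. Each cell of each partition therefore accounts for at most one failure. ∎

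A *fiber* of a polytope is the set of its points with a prescribed integer vector in the first $n_1$ coordinates.

**Lemma 3.2.** *Let $Q$ be a polytope and $\mathcal F$ a convex family of affine functions. Suppose that at every mixed-integer point of $Q$ some member of $\mathcal F$ is positive. Then there are at most $2^{n_1}$ members such that, on each nonempty fiber, one of them is positive throughout.*

*Proof.* Consider the fiber over $\mathbf k$. By compactness, finitely many members have a positive maximum on it. By linear programming duality, some convex combination $\Psi_{\mathbf k}\in\mathcal F$ is positive on the whole fiber.

Let $Q_{\mathbf k}$ be the projection of $Q\cap\{\Psi_{\mathbf k}\le0\}$ onto the first $n_1$ coordinates. Since $\mathbf k\notin Q_{\mathbf k}$, these finitely many convex sets have no common integer point. By Doignon's (1973) theorem, some $2^{n_1}$ or fewer of them already have none. The corresponding functions are as required. ∎

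**Proposition 3.3.** *After at most $2^{n_1}M\kappa+1$ rounds, the master value is at least the optimal value of (6) with every block relaxed by $\delta$.*

*Proof.* The claim is clear if the procedure stops. Otherwise, suppose that the master value $\bar c$ in the last of these rounds is smaller. Put $Q=P\cap\{\mathbf c^\top\mathbf x\le\bar c\}$. Every mixed-integer point of $Q$ violates some block by more than $\delta$.

Apply Lemma 3.2 to the functions $\sum_j\lambda_j(\ell_j(u_j)-y_j)-\delta$, where $\lambda$ is a probability vector and the $\ell_j$ are valid cuts. This gives at most $2^{n_1}M$ cuts such that each mixed-integer point of $Q$ violates one of them by more than $\delta$. All iterates so far lie in $Q$, so (8) fails in every round. This contradicts Lemma 3.1. ∎

For the tower, write $e_j=f_j(u_j)-y_j$. Induction on the tree, using (3), gives

$$F(w)-w_0\le e_{\rm root}+\sum_{j\ne\rm root}[e_j]_+.\tag{9}$$

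Theorem 1.1(a) now follows from Proposition 3.3 with $\delta=\varepsilon/m$ and Theorem 4.1 below. Part (b) is proved in the appendix.

## 4 Partitions for Nonconic Blocks

### 4.1 Certainty Equivalent Blocks

**Theorem 4.1.** *Let $f$ be a block (2) on $[0,R]^2$, where $v$ satisfies (i)–(iii) and $\beta_1,\beta_2\ge\beta$. For $0<\delta\le R/2$,*

$$\kappa_f(\delta)=O\big(\ln^2(1/\beta)\ln^2(R/\delta)\big),$$

*with an absolute constant.*

We first construct the cells, then count them, and finally verify (7).

Let $\gamma\in(0,1/10]$ be a small absolute constant, to be fixed at the end. Put $\eta=\gamma\delta$ and $\Lambda=\max\{1,\ln(1/\beta)\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants independent of $\gamma$. Constants in counts written with $O(\cdot)$ may depend on $\gamma$.

**The reference tangent.** Given a valid cut $\ell$, let $u^*$ minimize $f-\ell-\frac\eta2\sum_i\ln u_i$ over $(0,R]^2$. The first-order condition shows that the tangent to $f$ at $u^*$ is at least $\ell-\eta$ on the square. Therefore

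$$g:=D_f(\cdot,u^*)\le f-\ell+\eta,\qquad 0\le g\le2R.$$

It suffices to construct cells on which

$$D_f(u,u')\lesssim\gamma g(u)+\eta.\tag{10}$$

To *bin* a real quantity at resolution $r>0$, cut the line at $0$ and at $\pm r(1+\gamma)^k$ for $k\ge0$. Bins are closed intervals, and the two that contain zero are called *innermost*.

**Lemma 4.2.** *Let $t,t'\in[0,R]$, $\psi,\psi'\ge0$ and $\sigma,\sigma'\in\mathbb R$ satisfy*

$$\psi\ge\psi'+\sigma'(t-t')-\eta,\qquad \psi'\ge\psi+\sigma(t'-t)-\eta.$$

*Suppose that $\psi,\psi'$ share a bin at resolution $\eta$, and that $\sigma,\sigma'$ share a bin at resolution $\eta/R$. Then*

$$|\sigma-\sigma'|\,|t-t'|\lesssim\gamma\min\{\psi,\psi'\}+\eta.$$

*Proof.* The claim is immediate if the slopes share an innermost bin. Otherwise they have the same sign. With $\sigma_0=\min\{|\sigma|,|\sigma'|\}$, we then have $|\sigma-\sigma'|\le\gamma\sigma_0$ and

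$$\sigma_0|t-t'|\le|\psi-\psi'|+\eta\le\gamma\min\{\psi,\psi'\}+2\eta.\qquad∎$$

**The boundary strips.** On the strip $u_1<\eta$, bin $g$ at resolution $\eta$ and $\partial_2g$ at resolution $\eta/R$. This gives $O(\ln^2(R/\delta))$ cells. Since $|\partial_1g|\le1$, Lemma 4.2 applies with $t=u_2$. Together with

$$D_f(u,u')\le(\nabla g(u)-\nabla g(u'))^\top(u-u'),$$

it proves (10). The strip $u_2<\eta$ is symmetric.

**The remaining square.** For $u\in[\eta,R]^2$, put

$$t=f(u),\quad t^*=f(u^*),\quad s_i=\frac{v'(u_i)}{v'(t)},\quad s_i^*=\frac{v'(u_i^*)}{v'(t^*)},\quad z_i(t)=X(s_i^*,t).$$

By Lemma 2.2,

$$g(u)=\beta_1A_1+\beta_2A_2+B(t),\qquad A_i=\int_{s_i}^{s_i^*}(X(r,t)-u_i)\,dr\ge0.\tag{11}$$

Here $B$ is convex and nonnegative, $B(t^*)=0$, and $B'(t)=1-\sum_i\beta_i\Phi_t(s_i^*,t)$.

We need the following ranges, for $t\in[\eta,R]$.

- By (3), $s_i,s_i^*\le1/\beta_i$ and $u_i\le t/\beta$.
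- We have $z_i\le R/\beta$. This is clear if $t\le t^*$ or $s_i^*\le1$. Otherwise log-concavity of $W$ gives $z_i/t\le u_i^*/t^*\le1/\beta$.
- If $s_i\le s_i^*$, then $h(\eta)\ln(s_i^*/s_i)=h(\eta)\big(\theta(z_i)-\theta(u_i)\big)\le R/\beta$.
- We have $0\le B\le2R$ and $-2R/\eta\le B'\le1$. The upper bound on $B'$ follows from $\Phi_t\ge0$. The lower bound matters only for $t\le t^*$, where $\rho(r,t)\le R/\eta$ for $r\le s_i^*$.

Two points belong to the same cell if they give the same answers to all of the following tests.

**(T1)** Tests $t\ge t_k$, where the $t_k$ cut $[\eta,R]$ into intervals whose endpoints have ratio at most $1+\gamma/\Lambda$. We also require that on each interval $B$, $z_1$ and $z_2$ each stay in one bin at resolution $\eta$, and $B'$ stays in one bin at resolution $\eta/R$.

**(T2)** Comparisons of $u_i$ with the values that bin it at resolution $\eta$.

**(T3)** Comparisons of $s_i$ with $s_i^*$ and with further constants. Above $s_i^*$, these constants bin $s_i-s_i^*$ at resolution $\eta/R$. Below $s_i^*$, they bin $h(\eta)\ln(s_i^*/s_i)$ at resolution $\beta\eta^2/R$.

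In (T2) and (T3), use $\ge$ for $i=1$ and $\le$ for $i=2$. The functions in (T1) are monotone on each side of $t^*$. The ranges above therefore show that $n=O(\Lambda\ln(R/\delta))$ tests suffice.

The next lemma says that these tests behave like lines in the plane.

**Lemma 4.3.** *There are at most $1+n+\binom n2$ nonempty cells.*

*Proof.* By the lemma of Sauer (1972) and Shelah (1972), it suffices to show that no three tests realize all eight patterns of answers.

Put $\omega=\beta_1v(u_1)=v(t)-\beta_2v(u_2)$. Each test in (T2) or (T3) compares $u_i$ with a function $Y(t)$, which is either constant or of the form $X(\sigma,t)$. The test can thus be written as $\omega\ge\omega_k(t)$, where

$$\omega_k=\beta_1v(Y)\quad(i=1),\qquad \omega_k=v(t)-\beta_2v(Y)\quad(i=2).$$

We claim that no difference $\omega_k-\omega_l$ takes strictly alternating signs at three points. For two tests on the same coordinate, the difference of the functions $Y$ is monotone or of constant weak sign, so the claim holds.

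For tests on different coordinates, the difference is, up to sign,

$$v(t)-\beta_1v(Y_1(t))-\beta_2v(Y_2(t)).$$

Let $I$ be the set of indices for which $Y_i=X(\sigma_i,\cdot)$. Consider the minimizers of the convex function $f(u)-\sum_{i\in I}\beta_i\sigma_iu_i$ over $u\ge0$, with $u_i=Y_i$ fixed for $i\notin I$. By the first-order conditions, $t>0$ is a zero of the difference exactly when $t=f(u)$ for such a minimizer. The minimizers form a convex set, so the zeros form an interval. Since the difference is continuous, the claim follows.

Now consider any three tests. Two tests of type (T1) are nested, so they cannot realize four patterns. If exactly one test is of type (T1), eight patterns would force the difference of the other two to take both signs on each side of its threshold. This contradicts the claim.

Finally, suppose that none is of type (T1) and that all patterns occur. Each $\omega_k$ is then strictly the smallest of the three at some point $a_k$, and we may assume $a_1<a_2<a_3$. The claim gives $\omega_1\ge\omega_2$ for $t\ge a_2$, and $\omega_3\ge\omega_2$ for $t\le a_2$. Hence no point passes tests 1 and 3 and fails test 2, a contradiction. ∎

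**The error within a cell.** Take two points of one cell, with $f$-values $a\le b$. Fix a coordinate $i$, and omit it from the notation except in $\beta_i$. Write $x_a,x_b$ for the values of $u_i$, and similarly $s_a,s_b$ and $z_a,z_b$. Define

$$S=D_G\big((x_a,a),(x_b,b)\big)+D_G\big((x_b,b),(x_a,a)\big),$$

$$J(s)=(b-a)\big(\Phi_t(s,a)-\Phi_t(s,b)\big)=(b-a)\int_1^s\big(\rho(r,a)-\rho(r,b)\big)\,dr.$$

**Lemma 4.4.** *With $A$ evaluated at either of the two points,*

$$S\lesssim J(s^*)+\gamma A+\eta/\beta_i.$$

*Proof.* By (T3), either both slopes are at least $s^*$ (the *upper case*) or both are at most $s^*$ (the *lower case*).

*Step 1: a lower bound for $A$.* Let $x,t,s,z$ refer to either point. In the upper case, put

$$e=1-s^*/s,\qquad \nu=\min\{e,\ x/h(x)\},\qquad \bar A=(s-s^*)h(x)\nu.$$

For $r\le(s+s^*)/2$ we have $\ln(s/r)\ge\nu/2$. Lemma 2.1(c) then gives $x-X(r,t)\ge h(x)\nu/4$. Hence $A\ge\bar A/8$.

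In the lower case $z\ge x\ge\eta$, and we put

$$\zeta=\ln(s^*/s),\qquad \mu=\min\{\zeta,\ z/h(z)\},\qquad \bar A=s^*h(z)\,\mu\min\{1,\mu\}.$$

For $r\ge s^*\exp(-\mu/4)$, Lemma 2.1(c) gives

$$X(r,t)-x\ge W(\theta(z)-\mu/4)-W(\theta(z)-\mu/2)\ge h(z)\mu/8.$$

Hence again $\bar A\lesssim A$.

In an innermost bin of (T3), both points have $\bar A\le\eta/\beta_i$. In the lower case this follows from $h(z)\le h(\eta)R/(\beta\eta)$, which gives $h(z)\zeta\le\eta$. In every other bin, the factors defining $\bar A$ are comparable at the two points. In all cases,

$$\bar A_a+\bar A_b\lesssim A+\eta/\beta_i.\tag{12}$$

*Step 2: reduction to $J$.* In this step let $x=\max\{x_a,x_b\}$, $s=\max\{s_a,s_b\}$ and $d=|s_a-s_b|$. Put

$$\Delta_x=|\theta(x_a)-\theta(x_b)|,\qquad \Delta_t=\theta(b)-\theta(a),\qquad \Delta=|\ln(s_a/s_b)|.$$

Then $d\le s\Delta$ and $\Delta\le\Delta_x+\Delta_t$. Also $(b-a)/h(a)\le2\Delta_t$. We claim that

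$$S\lesssim J(s_a)+J(s_b)+E,\qquad E:=\min\{dR,\ d\,h(x)\Delta,\ sx\Delta\}.\tag{13}$$

Suppose first that $\Delta_t\le2\Delta_x$. By log-concavity of $W$, both $X(s_b,a)$ and $X(s_a,b)$ are at most $W(\theta(x)+2\Delta_x)\le(1+\gamma)^2x$. Apply (4) to the two terms of $S$. Each integral is $\lesssim d\min\{x,h(x)\Delta\}\le E$, and the brackets are at most $J(s_b)$ and $J(s_a)$.

Suppose next that $\Delta_t>2\Delta_x$. Then $s_a>s_b$ and $\Delta\ge\Delta_t/2\ge\Delta_x$. The formula for $\nabla G$ gives

$$S=(s_a-s_b)(x_a-x_b)+J(s_b)+(b-a)\int_{s_b}^{s_a}\rho(r,a)\,dr.$$

The first term is at most $d\min\{x,h(x)\Delta\}\le E$. In the last term, $\rho(r,a)\le h(x)/h(a)\le R/a$. That term is therefore at most $dR$ and at most $4d\,h(x)\Delta$. By (5), it is also at most $4sx\Delta$. This proves (13).

We next show that $E\lesssim\gamma\bar A_a+\eta/\beta_i$.

- In the upper case, the innermost bin gives $dR\le\eta$. In any other bin, $d\lesssim\gamma(s-s^*)$ and $\Delta\lesssim\gamma e$. The last two entries of $E$ then give $E\lesssim\gamma\bar A_a$.
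- In the lower case, the innermost bin gives $d\,h(x)\Delta\le s^*\eta\le\eta/\beta_i$. In every bin, (T1) and (T2) give $\Delta_t=\theta(z_b)-\theta(z_a)\lesssim\gamma z/h(z)$ and $\Delta_x\lesssim\gamma x/h(x)\lesssim\gamma z/h(z)$. Outside the innermost bin we also have $\Delta\le\gamma\zeta$, so $\Delta\lesssim\gamma\mu$. Since $d\le s^*\min\{1,\Delta\}$, it follows that $E\lesssim\gamma\bar A_a$.

*Step 3: comparison of $J(s)$ with $J(s^*)$.* Let $x,t,s,z$ again refer to either point. We prove that $J(s)\lesssim J(s^*)+\gamma\bar A$.

By Lemma 2.2(a), $J$ is nonnegative, and it is nonincreasing on $(0,1]$. Both $\Phi_t(\cdot,a)$ and $\Phi_t(\cdot,b)$ are convex. Suppose that $\bar s:=2s^*-s$ is positive. Taking the second difference of $J$ at $s^*$ and discarding $J(\bar s)\ge0$ gives

$$J(s)\le2J(s^*)+(b-a)\,|s-s^*|\,|\rho(s,a)-\rho(\bar s,a)|.\tag{14}$$

*Lower case.* Here $z_a\asymp z_b$, and $(b-a)/h(a)\lesssim\gamma z/h(z)$ by Step 2.

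If $\zeta\le z_a/(2h(z_a))$, then $\mu\asymp\zeta$. Since $\ln(\bar s/s^*)\le\zeta$, Lemma 2.1(c) places $X(s,a)$ and $X(\bar s,a)$ in $[z_a/2,\infty)$, within $2\zeta h(z_a)$ of $z_a$. Their $h$-values therefore differ by $\lesssim\zeta h(z)^2/z$. The last term in (14) is $\lesssim\gamma s^*\min\{1,\zeta\}\,\zeta h(z)\asymp\gamma\bar A$.

If $\zeta>z_a/(2h(z_a))$, then $\mu\asymp z/h(z)$. By (5),

$$J(s)-J(s^*)\le(b-a)\int_s^{s^*}\rho(r,b)\,dr\lesssim\gamma\frac z{h(z)}\,s^*\min\{z,h(z)\}\asymp\gamma\bar A.$$

*Upper case.* If $s\le1$, then $J(s)\le J(s^*)$. Otherwise put $\xi=\ln s>0$ and $\chi=\min\{1,\xi,x/h(x)\}$. We have $\xi\le\Lambda$, and

$$\xi=\int_t^x\frac{dr}{h(r)}\le\frac x{h(x)}\ln\frac xt\le\Lambda\frac x{h(x)}.$$

Thus $\xi\le\Lambda\chi$. For $1\le r\le s$ we have $a\le X(r,a)\le X(s,a)\le x$, so Lemma 2.1(a) and (T1) give

$$(b-a)\big(\rho(s,a)-\rho(r,a)\big)\le\frac{b-a}a\big(X(s,a)-X(r,a)\big)\le\frac\gamma\Lambda\min\Big\{x,\ h(x)\ln\frac sr\Big\}.$$

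If $e\le\chi/4$, then $\nu=e$ and $\ln(s/\bar s)=-\ln(1-2e)\le4e\le\xi$. Hence $\bar s\ge1$, and the last term in (14) is at most $4\gamma\bar A$.

If $e>\chi/4$, then $sh(x)\chi^2\lesssim\bar A$. Since $\rho(r,b)\ge1=\rho(1,a)$ for $r\ge1$,

$$J(s)\le(s-1)(b-a)\big(\rho(s,a)-1\big)\le\frac\gamma\Lambda\,sh(x)\min\{1,\xi\}\min\Big\{\xi,\frac x{h(x)}\Big\}.$$

The smaller of the two minima is $\chi$, and the larger is at most $\xi\le\Lambda\chi$. Hence $J(s)\lesssim\gamma\bar A$.

Steps 2 and 3, together with (12), prove the lemma. ∎

*Proof of Theorem 4.1.* Restore the index $i$. By (T1) and Lemma 4.2,

$$\sum_i\beta_iJ_i(s_i^*)=(b-a)\big(B'(b)-B'(a)\big)\lesssim\gamma\min\{B(a),B(b)\}+\eta.$$

Lemma 2.2(c) gives $D_f(u,u')\le\sum_i\beta_iS_i$. Lemma 4.4 and (11) now yield (10), and a sufficiently small absolute $\gamma$ turns (10) into (7). Lemma 4.3 and the count for the two strips bound the number of cells. ∎

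### 4.2 Analytic Blocks

The blocks above need not be smooth at the boundary of their domain, and their generators need not be three times differentiable. For a block that is analytic up to the boundary, one logarithm suffices in any dimension.

**Proposition 4.5.** *Let $f$ be convex and real analytic on a neighborhood of a compact convex set $U\subset\mathbb R^d$. Then $\kappa_f(\delta)\le C(f,U)\ln(1/\delta)$ for $0<\delta\le1/2$.*

The proof is in the appendix. Suppose that the blocks of (6) are drawn from a fixed finite list of such pairs $(f,U)$. Proposition 3.3 then gives $O(2^{n_1}M\ln(1/\delta))$ rounds, with a constant depending on the list. Neither strong convexity nor a constraint qualification is needed.

## 5 A Matching Lower Bound

*Proof of Theorem 1.2.* For $v(t)=t+t^{3/2}$, the function $h(t)=\frac43\sqrt t+2t$ is concave, so (i)–(iii) hold.

Consider a block with equal weights. Write $u=(r+d,r-d)$, $\sigma=d/r$ and $g=f-r$. The quantity $\phi=g/r$ satisfies

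$$\phi+\sqrt r\big((1+\phi)^{3/2}-1\big)=\sqrt r\left(\frac{(1+\sigma)^{3/2}+(1-\sigma)^{3/2}}2-1\right).$$

By the implicit function theorem,

$$g=r^{3/2}\sigma^2\,\Gamma(\sqrt r,\sigma)=d^2r^{-1/2}\,\Gamma(\sqrt r,\sigma),$$

where $\Gamma$ is analytic near the origin and $\Gamma(0,0)=3/8$. The tangent to $g$ at $(r',d')$ therefore has the form

$$g(r',d')\Big[1-a+b+a\frac d{d'}-b\frac r{r'}\Big],$$

where $a\to2$ and $b\to1/2$ as $r',\sigma'\to0$. When $r'$ and $\sigma'$ are small, the bracket is at most $-1/4$ if either $d\le d'/10$ or $\sigma\le\sigma'/10$.

For large $n$, take the $n^2$ points

$$d=10^{-k},\quad\sigma=10^{-l},\qquad 3n<k\le4n,\quad n<l\le2n,$$

in lexicographic order of $(k,l)$. At each of them, $10^{-3n}\le r\le10^{-n}$ and $g\ge10^{-7n}/4$. Hence the tangent to $f$ at any one of these points is at most $r-10^{-7n}/16$ at every later point. Choose the largest $n$ with $m\varepsilon\le10^{-7n}/16$. Then $n\asymp\ln(1/(m\varepsilon))$.

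Let $\bar w=\frac1m\sum_{j=1}^mw_j$. On the complete binary tree, consider the instance

$$\min\{w_0-\bar w\mid w_0\ge F(w),\ w_0-\bar w\ge-2\varepsilon,\ (w_0,w)\in[0,1]^{m+1}\}.$$

Jensen's inequality gives $\operatorname{val}(\varepsilon)\ge-\varepsilon$.

Visit the $m/2$ bottom blocks one after another, running through the $n^2$ points in each. At every step, give the current block the argument $u$. Set all other leaves, all tower variables and $w_0$ equal to $r-m\varepsilon$.

Every other block holds with equality, so it satisfies its cuts and generates none. The current block satisfies its earlier cuts and is violated by more than $\tau$. The objective value is $-2\varepsilon$, the least value the master allows, so the point is optimal for the master. Finally, $F(w)-w_0\ge2\varepsilon$. This run lasts $mn^2/2$ rounds. ∎

## 6 Conclusions

Convexity of a certainty equivalent is enough to make the master bound of the lifted tangent procedure converge in a number of rounds polylogarithmic in the accuracy. For continuous relaxations with balanced weights, including those solved at the nodes of a branch-and-bound tree, $O(m\log^2(mR/\varepsilon))$ rounds suffice for every deutility function. This order cannot be improved if any optimal master solution may be returned. We have not determined the best dependence on $\beta$, the joint dependence on $n_1$ and $\varepsilon$, or the worst case under a prescribed tie-breaking rule.

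## A Remaining Proofs

*Proof of Theorem 1.1(b).* Put

$$\eta=\frac{p\varepsilon}{3m},\qquad\lambda_0=\frac{p\,v(\eta)}{2mRv'(R)},\qquad\delta=\frac{\lambda_0^2R}{2m}.\tag{15}$$

Since $v(\eta)\le\eta v'(R)$, we have $m\delta\le m\lambda_0R\le\eta/2$. Since $t/h(t)\le q$ on $(0,R]$, we also have $v'(t)\ge v'(R)(t/R)^q$. Integrating this inequality gives

$$\ln(R/\delta)=O\big((1+q)\ln(R/(p\varepsilon))\big).$$

Let $Q$ be the product of $P\cap\{\mathbf c^\top\mathbf x\le\operatorname{val}(0)\}$ with the ranges of the tower variables. All iterates lie in $Q$. By hypothesis, $F(w)\ge w_0$ at its mixed-integer points. By (9), Lemma 3.2 therefore applies to the functions $\Psi+\delta$, where

$$\Psi=\sum_j\lambda_j\big(\ell_j(u_j)-y_j\big),\qquad\lambda_{\rm root}=1,\quad0\le\lambda_j\le1,$$

and the $\ell_j$ are valid cuts.

Collect the cuts of the functions that the lemma provides. Add the cut $\beta_1u_1+\beta_2u_2$ for every block. If the procedure stops, the conclusion follows from (9). Otherwise, by Lemma 3.1, some iterate among the first $(2^{n_1}+1)m\kappa+1$ satisfies (8) for all the collected cuts. We show that this iterate is $\varepsilon$-feasible. Theorem 4.1 then gives the stated count.

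Choose one of the selected functions with $\Psi>-\delta$ on the fiber of this iterate. Put $d_j=f_j(u_j)-\ell_j(u_j)\ge0$. By (8),

$$\ell_j(u_j)-y_j\le\delta-d_j/2,\qquad e_j\le d_j/2+\delta.$$

Hence $\sum_j\lambda_jd_j/2\le m\delta$. It follows that $e_j\le2m\delta/\lambda_0=\lambda_0R$ whenever $\lambda_j\ge\lambda_0$.

Call a block *heavy* if its multiplier and those of all its ancestors are at least $\lambda_0$. The root is heavy. Let $L$ be the set of blocks that are not heavy but have a heavy parent.

Let $F_1$ be the root value obtained by evaluating the heavy blocks exactly, keeping all other variables fixed. Define $F_0$ in the same way after setting $y_j=0$ for $j\in L$. As in (9),

$$F_0\le F_1\le w_0+m\lambda_0R.$$

Now evaluate $\Psi$ at the tower values used for $F_0$, keeping $\mathbf x$ unchanged. This point lies in the same fiber. The root contributes at most $F_0-w_0$, and the other heavy blocks contribute at most zero. Each block in $L$ contributes at most $\lambda_0R$, and each remaining block at most $\delta\le\lambda_0R$.

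Thus $F_0\ge w_0-m\lambda_0R$, and for each $j\in L$,

$$p\,v(y_j)\le v(F_1)-v(F_0)\le2m\lambda_0R\,v'(R)=p\,v(\eta).$$

So $y_j\le\eta$. By (8), every block satisfies $y\ge\beta_1u_1+\beta_2u_2-\delta$. Each leaf $k$ below a block $j\in L$ therefore has $p_kw_k\le y_j+m\delta\le2\eta$. Setting all such leaves to zero changes $F(w)$ into $F_0$. Consequently,

$$F(w)-w_0\le m\lambda_0R+2m\eta/p\le\varepsilon.\qquad∎$$

*Proof of Proposition 4.5.* We first prove a doubling inequality along lines. Such inequalities are classical for convex functions of finite type (Bruna et al., 1988), and the Noetherian argument is in the spirit of Françoise and Yomdin (1997). Constants in this proof depend on $f$ and $U$.

Replace $\ell$ by the tangent at a minimizer of $f-\ell$ on $U$. This tangent dominates $\ell$ on $U$, and $g=f-\ell$ is now bounded on $U$ by a constant.Put $a_k(u,\omega)=(\omega\cdot\nabla)^kf(u)$. The ring of germs of analytic functions is Noetherian. Near each $(u,\omega)$, some $a_N$ is therefore a combination of $a_2,\dots,a_{N-1}$ with analytic coefficients. Applying $\omega\cdot\nabla$ gives the same statement for all larger $N$. By compactness, there are $N$ and $C_1$ such that

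$$|a_N|\le C_1\sum_{2\le k<N}|a_k|$$

for all unit vectors $\omega$ and all $u$ in a compact neighborhood of $U$.

Let $u\in U$ and $\|e\|\le r$, with $r$ small. On $[-2d,2d]$, the function $\psi(\sigma)=g(u+\sigma e)$ satisfies $|\psi^{(N)}|\le C_1r\sum_{k<N}|\psi^{(k)}|$. Put $T=\sum_{k<N}|\psi^{(k)}(0)|$. By Gronwall's inequality, $\psi$ differs from its Taylor polynomial of degree $N-1$ by $O(rT)$ on this interval. All norms on such polynomials are equivalent. For a sufficiently small fixed $r$, we obtain

$$\max_{[-2d,2d]}|\psi|\le C_2\max_{[0,1]}|\psi|.\tag{16}$$

Cover $U$ by finitely many compact convex subsets of diameter at most $r$. In one of them, consider the set $S=\{g\le2\lambda\}$, where $\lambda=2^k\delta$ and $k\ge0$. If $S$ is nonempty, John's ellipsoid theorem in its affine hull gives $u_0+\mathcal E\subseteq S\subseteq u_0+d\mathcal E$, with $\mathcal E$ centered at zero.

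By (16), $|g|\le2C_2\lambda$ on $u_0+2d\mathcal E$. Convexity then gives $|\nabla g(u)^\top e|=O(\lambda)$ for $u\in S$ and $e\in\mathcal E$. We can therefore divide $S$ into $O(1)$ cells on which $D_f\le\lambda/2$.

Assign each point to one subset of the cover and to the least $k$ with $g\le2\lambda$ at that point. Then (7) holds, and only $O(\ln(1/\delta))$ values of $k$ occur. ∎

## References

Baes, M., Oertel, T., and Weismantel, R. (2016). Duality for mixed-integer convex minimization. *Mathematical Programming* 158, 547–564.

Basu, A., Jiang, H., Kerger, P., and Molinaro, M. (2023). Information complexity of mixed-integer convex optimization. arXiv:2308.11153.

Ben-Tal, A., and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 193–205.

Bruna, J., Nagel, A., and Wainger, S. (1988). Convex hypersurfaces and Fourier transforms. *Annals of Mathematics* 127, 333–365.

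Cheney, E. W., and Goldstein, A. A. (1959). Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik* 1, 253–268.

Chudziak, J., Głazowska, D., Jarczyk, J., and Jarczyk, W. (2019). On weighted quasi-arithmetic means which are convex. *Mathematical Inequalities & Applications* 22, 1123–1136.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *Journal of Geometry* 3, 71–85.

Françoise, J.-P., and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis* 146, 185–205.

Hijazi, H., Bonami, P., and Ouorou, A. (2014). An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing* 26, 31–44.

Hiriart-Urruty, J.-B., and Lemaréchal, C. (1993). *Convex Analysis and Minimization Algorithms II*. Springer.

Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *Journal of SIAM* 8, 703–712.

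Lubin, M., Yamangil, E., Bent, R., and Vielma, J. P. (2018). Polyhedral approximation in mixed-integer convex optimization. *Mathematical Programming* 172, 139–168.

Páles, Zs., and Pasteczka, P. (2020). On the Jensen convex and Jensen concave envelopes of means. arXiv:2007.10153.

Pirani, F. M. (2026). DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A* 13, 145–147.

Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics* 41, 247–261.

Tawarmalani, M., and Sahinidis, N. V. (2005). A polyhedral branch-and-cut approach to global optimization. *Mathematical Programming* 103, 225–249.

Vinel, A., and Krokhmal, P. (2014). Polyhedral approximations in $p$-order cone programming. *Optimization Methods and Software* 29, 1210–1237.

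Vinel, A., and Krokhmal, P. (2017a). Certainty equivalent measures of risk. *Annals of Operations Research* 249, 75–95.

Vinel, A., and Krokhmal, P. (2017b). Mixed integer programming with a class of nonlinear convex constraints. *Discrete Optimization* 24, 66–86.

Westerlund, T., and Pettersson, F. (1995). An extended cutting plane method for solving convex MINLP problems. *Computers & Chemical Engineering* 19, S131–S136.

Wolfe, P. (1970). Convergence theory in nonlinear programming. In J. Abadie (ed.), *Integer and Nonlinear Programming*. North-Holland.

Ye, Q., and Xie, W. (2021). Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs. arXiv:2106.09123.
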